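\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Slope Consistency of QMLE for Binary Choice Models:\smallskip\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logit and probit regressions are often fitted to binary choice models whose errors
are neither logistic nor normal. \citet{cpy-25} state that, under a median
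restriction, index dependence and linearity in expectation, the slope of such a
quasi-maximum likelihood estimator (QMLE) converges to a positive multiple of the
true slope. This statement is false: in an example with normal covariates that meets
all their assumptions, the multiple is zero or negative. We prove every other part
of their theorem under the original assumptions, and show that the multiple has the
sign of the covariance between the outcome and the true index. Their full conclusion
is thus obtained in every case where it is true, including that of independent
errors. The proof consists of three substitutions into one elementary inequality.
\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

A researcher who fits a logit or probit model rarely knows the error distribution of
the binary choice model (BCM) behind the data. The fitted coefficients are then a
quasi-maximum likelihood estimator (QMLE). We call the QMLE \emph{slope consistent}
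if its slope converges to $c_\ast\beta_0$ with $c_\ast>0$, where $\beta_0$ is the
true slope. Building on \citet{ruud-83}, \citet{cpy-25}, henceforth CPY, state in
their Theorem~3.3 that slope consistency holds for BCMs identified by the median
restriction of \citet{manski-75,manski-85}. Their main conditions are that the error
depends on the covariates $X$ only through the true index $V$, and that $\E(X|V)$ is
linear in $V$.

This paper simplifies the proof of that theorem and corrects its statement. The
theorem cannot be proved as it stands, since its assumptions allow $c_\ast=0$ and
$c_\ast<0$ (Proposition~\ref{counter}). We show that all its other assertions hold
under its assumptions, and that
\[
 c_\ast>0 \quad\text{if and only if}\quad \cov(Y,V)>0,
\]
where $Y$ is the outcome (Theorem~\ref{main}). The proof in CPY uses this covariance
condition without stating it as an assumption. Because the condition is necessary,
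our result covers every model for which their theorem is valid.

CPY construct a solution to the first order condition (FOC) of a two-parameter
likelihood. They profile out the intercept, study the profiled score as the scale
parameter diverges, and apply the intermediate value theorem. We start instead from
the maximizer of the unrestricted population likelihood. Since the score is
decreasing, the index fitted by this maximizer satisfies a one-line inequality
against any competing index. Three choices of the competitor give the direction of
the slope, the uniqueness of the solution to the FOC, and the sign of $c_\ast$. There
is no profiling, tail estimate or auxiliary maximization.

Two of these choices come from earlier work. Comparing the fitted index with its
conditional mean given $V$ is the idea of \citet{li-duan-89}, who obtain
proportionality for convex criteria by Jensen's inequality. Comparing it with its
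unconditional mean is how \citet{owen-roediger-14} show that the sample logit slope
on a scalar covariate has the sign of the difference between the two class means.
They treat other log-concave links through a second likelihood problem for a shifted
data set. Our contributions are to obtain the whole theorem, for all admissible
links, from a single inequality, and to give the counterexample. A sign reversal in
a different misspecified logit, caused by zero inflation, is studied by
\citet{tomo-26}.

Section~\ref{sec-prelim} sets up the model and records standard facts about the
QMLE. Section~\ref{sec-slope} presents the inequality, the corrected theorem and the
counterexample, and Section~\ref{sec-conclusion} concludes. All proofs are collected
in the Appendix.

\section{Preliminaries}\label{sec-prelim}

We observe an i.i.d.\ sample $(Y_i,X_i)$, $i=1,\ldots,n$, from the model
\[
 Y=\begin{cases} \phantom{-}1 & \text{if } U\le V,\\ -1 & \text{if } U>V,\end{cases}
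 \qquad V=\alpha_0+X'\beta_0,
\]
where $X$ takes values in $\R^m$ and $U$ is unobserved. We write $\mathcal L$ for
the law of a random vector. All the assumptions below are those of CPY and carry
their numbering. The first two concern identification.

\begin{assumption}\label{med-zero}
With probability one, $\med(U|X)=0$.
\end{assumption}

\begin{assumption}\label{support}
(a) The last entry of $\beta_0$ is nonzero and, given the other covariates, $X_m$
almost surely has a Lebesgue density that is positive on all of $\R$.
(b) With probability one, $\PP\{Y=1|X\}\in(0,1)$.
(c) No hyperplane in $\R^m$ contains the support of $X$.\footnote{CPY word Part (c)
in terms of linear subspaces. Affine ones must be included, as their assertion that
the population maximizer is unique presupposes. Otherwise the likelihood is constant
along a line and does not determine the QMLE.}
\end{assumption}

\noindent
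Let $\Pi(v)=\PP\{Y=1|V=v\}$. The median is understood to be the smallest one, so
that $\Pi(v)\ge1/2$ for $v\ge0$ and $\Pi(v)<1/2$ for $v<0$, as in CPY. We call any
random variable of the form $\alpha+X'\beta$ an \emph{index}, constants included. By
Assumption~\ref{support}(c), two indices that are equal almost surely have the same
coefficients.

The QMLE is based on a working distribution function $F$. Put $\ell(1,z)=\log F(z)$
and $\ell(-1,z)=\log(1-F(z))$, and for $\theta=(\alpha,\beta')'\in\R^{m+1}$ let
\[
 Q_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i,\alpha+X_i'\beta)
 \quad\text{and}\quad
 Q(\theta)=\E\,\ell(Y,\alpha+X'\beta).
\]
The QMLE $\hat\theta=(\hat\alpha,\hat\beta')'$ maximizes $Q_n$ over $\R^{m+1}$.

\begin{assumption}\label{regularity}
(a) $Q$ attains its maximum at some $\theta_\ast=(\alpha_\ast,\beta_\ast')'\in\R^{m+1}$.
(b) $\ell(1,W)$ and $\ell(-1,W)$ are integrable for every index $W$.
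(c) $0<F<1$ everywhere, and $\ell(1,\cdot)$ and $\ell(-1,\cdot)$ are strictly concave.
\end{assumption}

\begin{lemma}\label{plim}
Under Assumptions \ref{support} and \ref{regularity}, $\theta_\ast$ is unique and
$\hat\theta\to_p\theta_\ast$.
\end{lemma}

\begin{assumption}\label{smooth}
$F$ has a continuously differentiable derivative $f$ on $\R$.
\end{assumption}

\noindent
The score $\dot\ell=\partial\ell/\partial z$ is given by
\[
 \dot\ell(1,z)=\frac{f(z)}{F(z)}
 \quad\text{and}\quad
 \dot\ell(-1,z)=-\frac{f(z)}{1-F(z)}.
\]
Both functions are strictly decreasing by Assumption~\ref{regularity}(c). The first
is also nonnegative, so it never vanishes, and hence $f>0$ everywhere. We denote the
fitted index by
\[
 Z=\alpha_\ast+X'\beta_\ast.
\]

\begin{lemma}\label{score}
Under Assumptions \ref{regularity}(b)--(c) and \ref{smooth}, $D$ and
$\dot\ell(Y,W)D$ are integrable for all indices $D$ and $W$. If
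Assumption~\ref{regularity}(a) also holds, then
\begin{equation}\label{foc}
 \E\big[\dot\ell(Y,Z)D\big]=0\quad\text{for every index } D.
\end{equation}
\end{lemma}

\section{Slope Consistency}\label{sec-slope}

The remaining assumptions are \emph{index dependence} and \emph{linearity in
expectation}.

\begin{assumption}\label{index}
$\mathcal L(U|X)=\mathcal L(U|V)$.
\end{assumption}

\begin{assumption}\label{linear}
There are $a,b\in\R^m$ such that $\E(X|V)=aV+b$.
\end{assumption}

\noindent
The likelihood restricted to indices of the form $cV+r$ has the FOC
$\dot Q_\bullet(c,r)=0$, where
\[
 \dot Q_\bullet(c,r)=\E\left[\dot\ell(Y,cV+r)\begin{pmatrix}1\\V\end{pmatrix}\right].
\]
Conditioning on $V$ turns this into the expression in equation (9) of CPY. Their
Theorem~3.3 asserts that, under the six assumptions above, this FOC has a unique
solution $(c_\ast,r_\ast)$, that $c_\ast>0$, and that
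\begin{equation}\label{limits}
 \hat\alpha\to_p c_\ast\alpha_0+r_\ast
 \quad\text{and}\quad
 \hat\beta\to_p c_\ast\beta_0.
\end{equation}
Our analysis rests on the following inequality.

\begin{lemma}\label{key}
Under Assumptions \ref{regularity} and \ref{smooth}, every index $W$ satisfies
\begin{equation}\label{ineq}
 \E\big[\dot\ell(Y,W)(Z-W)\big]>0\quad\text{unless } W=Z \text{ almost surely.}
\end{equation}
\end{lemma}

\noindent
We let $W$ be, in turn, $\E(Z|V)$, any index that solves the restricted FOC, and the
constant $\E Z$. This yields the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{support}--\ref{smooth}, \ref{index} and \ref{linear}, the
equation $\dot Q_\bullet(c,r)=0$ has exactly one solution $(c_\ast,r_\ast)$ in
$\R^2$, and \eqref{limits} holds. Furthermore, $c_\ast$ is positive, zero or
negative according as $\cov(Y,V)$ is positive, zero or negative. In particular, the
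QMLE is slope consistent if and only if $\cov(Y,V)>0$.
\end{theorem}

\noindent
The median restriction plays no role in Theorem~\ref{main}, but it helps to sign the
covariance. Part (a) below includes the independent errors considered by
\citet{ruud-83}. Part (b) includes balanced outcomes and a centered index, and
places no further restriction on heteroskedasticity.

\begin{corollary}\label{sufficient}
Let Assumptions \ref{med-zero}--\ref{smooth}, \ref{index} and \ref{linear} hold.
Then $c_\ast>0$ if either (a) $\Pi$ is nondecreasing, as it is when $U$ is
independent of $X$, or (b) $(\E Y)(\E V)\le0$.
\end{corollary}

The median restriction alone is not enough. It determines on which side of $1/2$ the
function $\Pi$ lies, but $\Pi$ may still decrease over the region where $V$ has most
of its mass.

\begin{proposition}\label{counter}
Let $X\sim N(0,I_m)$, let $\beta_0$ be a unit vector with nonzero last entry, and
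let $U=e^{V^2/2}\varepsilon$, where $\varepsilon$ is uniform on $[-1,1]$ and
independent of $X$. Let $F$ be logistic or standard normal. Then Assumptions
\ref{med-zero}--\ref{smooth}, \ref{index} and \ref{linear} hold for every
$\alpha_0$, and
\begin{equation}\label{cov-example}
 \cov(Y,V)=\frac{2-\alpha_0^2}{4\sqrt2}\,e^{-\alpha_0^2/4}.
\end{equation}
Hence $c_\ast=0$ if $|\alpha_0|=\sqrt2$, and $c_\ast<0$ if $|\alpha_0|>\sqrt2$.
\end{proposition}

\noindent
With $\alpha_0=2$, for instance, logit and probit both reverse the sign of every
nonzero slope coefficient in the limit.\footnote{An unbounded error scale is not
essential. Keep $X$ and $\beta_0$, take $\varepsilon$ standard normal, and let
$U=\varepsilon$ if $V\le\alpha_0$ and $U=\alpha_0^2\varepsilon$ otherwise. With
$T=X'\beta_0$, we have $\E(Y|X)\to1\{T\le0\}$ as $\alpha_0\to\infty$. By dominated
convergence, $\cov(Y,V)\to\E[T1\{T\le0\}]<0$.}
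This contradicts both Lemma~3.2 and Theorem~3.3 of CPY. The gap is in Step~2 of the
proof of that lemma, whose final inequality takes $\E(V|U\le V)>\E(V|U>V)$ for
granted. With $p=\PP\{Y=1\}$, we have
\[
 \cov(Y,V)=2p(1-p)\big(\E(V|U\le V)-\E(V|U>V)\big),
\]
so that inequality is exactly the condition in Theorem~\ref{main}.

The existence of $\theta_\ast$ is a hypothesis of both Theorem~\ref{main} and the
theorem of CPY, and it has to be verified in Proposition~\ref{counter}. It is in
fact automatic, by a population analogue of the existence result of
\citet{silvapulle-81} for overlapping samples.

\begin{lemma}\label{exist}
Assumptions \ref{support}, \ref{regularity}(b)--(c) and \ref{smooth} imply
Assumption~\ref{regularity}(a).
\end{lemma}

\section{Concluding Remarks}\label{sec-conclusion}

Index dependence and linearity in expectation place the limit of the QMLE slope on
the line spanned by $\beta_0$. Its orientation on that line is decided by
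$\cov(Y,V)$, whichever admissible working distribution is used. Ratios of slope
coefficients are therefore estimated consistently whenever this covariance is
nonzero, while their signs are recovered only when it is positive. Positivity is
guaranteed when the errors are independent of the covariates. Under a median
restriction with index heteroskedasticity, it is a separate requirement.

\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Sections \ref{pf-plim}--\ref{pf-main} contain the entire proof of
Theorem~\ref{main}. The later sections concern the sufficient conditions and the
counterexample.

\subsection{Proof of Lemma \ref{plim}}\label{pf-plim}

As do CPY, we use Theorem~2.7 of \citet{newey-mcfadden-94}: if concave random
functions $Q_n$ on $\R^{m+1}$ converge pointwise in probability to a function with a
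unique maximizer, then a maximizer of $Q_n$ exists with probability approaching one
and converges in probability to that point. Here $Q_n$ is concave, and
$Q_n(\theta)\to_pQ(\theta)$ by the law of large numbers. Assumptions
\ref{support}(c) and \ref{regularity}(c) make $Q$ strictly concave, so $\theta_\ast$
is its only maximizer. \qed

\subsection{Proof of Lemma \ref{score}}

For $0<|t|\le1$, concavity places $\big(\ell(Y,W+tD)-\ell(Y,W)\big)/t$ between its
values at $t=1$ and $t=-1$, and these are integrable by
Assumption~\ref{regularity}(b). By dominated convergence, $\dot\ell(Y,W)D$ is
integrable and its mean is the derivative of $\E\,\ell(Y,W+tD)$ at $t=0$. For $W=Z$
this derivative vanishes, which is \eqref{foc}. The case $W=0$ shows that $D$ is
integrable, since $|\dot\ell(Y,0)|\ge f(0)>0$. \qed

\subsection{Proof of Lemma \ref{key}}

By \eqref{foc} with $D=Z-W$,
\[
 \E\big[\dot\ell(Y,W)(Z-W)\big]
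 =\E\big[\big(\dot\ell(Y,W)-\dot\ell(Y,Z)\big)(Z-W)\big].
\]
As $\dot\ell(Y,\cdot)$ is strictly decreasing, the last integrand is positive where
$W\ne Z$ and zero elsewhere. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}

Note that $V$ is nondegenerate by Assumption~\ref{support}(a).

\paragraph{Step 1: Direction.}
Take $W=\E(Z|V)$. By Assumption~\ref{linear}, this is the index $c_\ast V+r_\ast$,
where $c_\ast=a'\beta_\ast$ and $r_\ast=\alpha_\ast+b'\beta_\ast$. By
Assumption~\ref{index}, $\E\big(\dot\ell(Y,W)\big|X\big)=h(V)$ for some function $h$.
Conditioning on $X$ and then on $V$ gives
\[
 \E\big[\dot\ell(Y,W)(Z-W)\big]=\E\big[h(V)\big(Z-\E(Z|V)\big)\big]=0.
\]
Hence $Z=c_\ast V+r_\ast$ almost surely, by \eqref{ineq}. Equating coefficients, we
get $\alpha_\ast=c_\ast\alpha_0+r_\ast$ and $\beta_\ast=c_\ast\beta_0$, so
Lemma~\ref{plim} gives \eqref{limits}. Also $\dot Q_\bullet(c_\ast,r_\ast)=0$, by
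\eqref{foc} with $D=1$ and $D=V$.

\paragraph{Step 2: Uniqueness.}
Suppose that $\dot Q_\bullet(c,r)=0$, and take $W=cV+r$. Since $Z-W$ is a linear
combination of $1$ and $V$, the expectation in \eqref{ineq} is zero. Hence $W=Z$
almost surely, that is, $(c,r)=(c_\ast,r_\ast)$.

\paragraph{Step 3: Sign.}
Take the constant $W=\E Z$, so that $Z-W=c_\ast(V-\E V)$. Because $Y=\pm1$, the
score $\dot\ell(Y,W)$ equals $\kappa Y$ plus a constant, where
$\kappa=\big(\dot\ell(1,W)-\dot\ell(-1,W)\big)/2>0$. Thus
\[
 \E\big[\dot\ell(Y,W)(V-\E V)\big]=\kappa\cov(Y,V).
\]
If $c_\ast\ne0$, then \eqref{ineq} gives $c_\ast\cov(Y,V)>0$. If $c_\ast=0$, then
$W=Z$, and \eqref{foc} gives $\cov(Y,V)=0$. \qed

\subsection{Proof of Corollary \ref{sufficient}}

By Theorem~\ref{main}, it is enough to show that $\cov(Y,V)>0$.
Assumption~\ref{support}(a) implies that $V$ takes each sign with positive
probability. It then follows from Assumption~\ref{med-zero} that $\Pi(V)$ is
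nondegenerate and that $\E(YV)=\E\big[(2\Pi(V)-1)V\big]>0$. In case (a),
\[
 \cov(Y,V)=2\,\E\big[\big(\Pi(V)-\Pi(\E V)\big)(V-\E V)\big]>0,
\]
since the integrand is nonnegative, and is positive where $\Pi(V)\ne\Pi(\E V)$. When
$U$ is independent of $X$, $\Pi$ is the distribution function of $U$ and so is
nondecreasing. In case (b), $\cov(Y,V)\ge\E(YV)>0$. \qed

\subsection{Proof of Proposition \ref{counter}}

Given $X$, the error is uniform on $[-e^{V^2/2},e^{V^2/2}]$. This law depends only
on $V$ and has zero as its unique median, so Assumptions \ref{med-zero} and
\ref{index} hold. Since $|v|e^{-v^2/2}\le e^{-1/2}<1$ for all $v$,
\[
 \PP\{Y=1|X\}=\tfrac12\big(1+Ve^{-V^2/2}\big)\in(0,1),
\]
which is Assumption~\ref{support}(b). The rest of Assumption~\ref{support} is clear,
and Assumption~\ref{linear} holds with $\E(X|V)=(V-\alpha_0)\beta_0$. The logistic
and normal distribution functions satisfy Assumptions \ref{regularity}(c) and
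\ref{smooth}. For both of them $|\ell(\pm1,z)|\le C(1+z^2)$ with some constant $C$,
which gives Assumption~\ref{regularity}(b). Lemma~\ref{exist} then supplies
Assumption~\ref{regularity}(a).

Now $V\sim N(\alpha_0,1)$ and $\E(Y|V)=Ve^{-V^2/2}$. Completing the square and
substituting $t=v-\alpha_0/2$, we find
\begin{align*}
 \cov(Y,V)
 &=\frac1{\sqrt{2\pi}}\int_\R v(v-\alpha_0)\,e^{-v^2/2-(v-\alpha_0)^2/2}\,dv\\
 &=\frac{e^{-\alpha_0^2/4}}{\sqrt{2\pi}}
   \int_\R\Big(t^2-\frac{\alpha_0^2}{4}\Big)e^{-t^2}\,dt
 =\frac{e^{-\alpha_0^2/4}}{\sqrt2}\Big(\frac12-\frac{\alpha_0^2}{4}\Big).
\end{align*}
This is \eqref{cov-example}, and Theorem~\ref{main} gives the sign of $c_\ast$. \qed

\subsection{Proof of Lemma \ref{exist}}

We have $\ell\le0$ everywhere. When $yz<0$, concavity also gives
$\ell(y,z)\le\ell(y,0)+\dot\ell(y,0)z\le-f(0)|z|$. Therefore
\[
 Q(\theta)\le-f(0)H(\theta),
 \quad\text{where}\quad
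 H(\theta)=\E\max\{-Y(\alpha+X'\beta),0\}.
\]
The function $H$ is positively homogeneous of degree one, and it is continuous
because $X$ is integrable by the first part of Lemma~\ref{score}. By
Assumption~\ref{support}(b)--(c), $H(\theta)>0$ for $\theta\ne0$. Thus $H$ has a
positive minimum on the unit sphere, and $Q(\theta)\to-\infty$ as
$\|\theta\|\to\infty$. Being finite and concave on $\R^{m+1}$, $Q$ is continuous,
and so it attains its maximum. \qed

\end{document}
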